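# A Correction and a Short Proof for Local Causal Discovery of Direct Causes and Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the direct causes and effects of one target variable without learning the whole causal network. The main theorem of Gao and Ji states that their Causal Markov Blanket (CMB) algorithm orients the edges at the target exactly as global methods do. We show that this is false for the algorithm as published. We then correct its pair test and its orientation step, and prove the stated conclusion for every network and every target under the original assumptions. The proof consists of three short lemmas. The main one says that two orientations that agree across a cut can be glued together. Unlike earlier correctness proofs, the argument needs neither the completeness of Meek's rules nor a case analysis over those rules.

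## 1 Introduction

Conditional independence determines a causal network only up to Markov equivalence. The edge directions shared by all equivalent networks are recorded in the completed partially directed acyclic graph (CPDAG). Global methods such as P-C [12] compute it by finding the skeleton and the V-structures and then applying Meek's rules [7]. Local-to-global methods such as GS [6] and CS [11] do the same after finding the Markov blanket (MB) of every node.

Local methods ask only for the edges at one target. PCD-by-PCD [15] and MB-by-MB [14] explore outward from the target and apply Meek's rules as they go. Later work changes the order of the tests [4], adds background knowledge [16], or allows latent variables and selection bias [5]. The hard part of the analysis is completeness: when the search stops, the unexplored part of the network must have nothing more to say about the target. The proofs in [4, 16] show, rule by rule, that the local method reproduces the relevant orientations made by Meek's rules. They therefore also depend on Meek's completeness theorem, whose proof requires a further case analysis and the theory of chordal graphs.

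Gao and Ji [3] proposed CMB, which tests pairs of neighbors of the target, consults one further MB for each inconclusive pair, and recurses along unresolved edges. Their Theorem 2 states that CMB identifies all direct causes and effects under an identifiability condition. Their Theorem 3 states, without that condition, that its output agrees with the CPDAG. **Neither statement is true as printed.** Section 4 shows that no algorithm satisfies the first, and that the published algorithm violates the second. What we prove is the full conclusion of their Theorem 3 for a corrected CMB, together with the strongest possible form of their Theorem 2.

Our proof works with linear orders of the nodes in place of orientation rules. Several ingredients are known, and we reprove the ones we need. The stopping rule is that of MB-by-MB, and the separation fact in Lemma 1 is used in [6, 14]. The subroutine Peel adapts the sink elimination of Dor and Tarsi [2], and Lemma 2 is an instance of the test for implied AND/OR precedence constraints of Möhring, Skutella and Stork [9]. Lemma 3 is related to the fact that the chain components of a CPDAG can be oriented independently [1], and it uses the standard device of a shortest cycle. Our contribution is to glue across an arbitrary cut, which requires no knowledge of the structure of CPDAGs, and to derive local completeness directly from this.

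## 2 Backgrounds

Let $G$ be a directed acyclic graph (DAG) on a finite variable set $\mathcal V$. The parents and children of $X$ are its direct causes and effects, and together they form the set $\mathbf{PC}_X$. A *V-structure at* $X$ is a configuration $Y\to X\leftarrow Z$ with $Y$ and $Z$ nonadjacent. In that case $Y$ and $Z$ are *spouses*. The Markov blanket $\mathbf{MB}_X$ consists of the parents, children and spouses of $X$ [10].

An inner node of a path is a *collider* if both of its path edges point into it. A set $\mathbf W$ *blocks* the path if it contains a non-collider, or if some collider is outside $\mathbf W$ and has no descendant in $\mathbf W$. A set $\mathbf W\subseteq\mathcal V\setminus\{Y,Z\}$ *separates* $Y$ and $Z$ if it blocks every path between them.

We keep the assumptions of [3]: the causal Markov and faithfulness conditions, causal sufficiency, no selection bias, correct independence tests, and a correct topology-based MB discovery algorithm. They are used in two ways. A test reports $Y\perp\!\!\!\perp Z\mid\mathbf W$ exactly when $\mathbf W$ separates $Y$ and $Z$ in $G$, and FindMB$(X)$ returns the true sets $\mathbf{MB}_X$ and $\mathbf{PC}_X$.

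Two DAGs are *equivalent* if they have the same separations. By the theorem of Verma and Pearl [13], this holds if and only if they have the same skeleton and the same V-structures. An edge of $G$ is *compelled* if it has the same direction in every equivalent DAG, and *reversible* otherwise. The CPDAG is obtained from $G$ by making the reversible edges undirected.

An *order* is a linear order of $\mathcal V$. It directs each edge of the skeleton from its earlier endpoint to its later one. The *prefix* of a node consists of that node and all earlier nodes.

## 3 Local Identification of Direct Causes and Effects

Algorithm 1 maintains a set $\mathbf S$ of *visited* nodes. An edge is *known* if it has a visited endpoint. As in CMB, a visit classifies pairs of neighbors using at most one further MB per pair, and the search advances only along unresolved edges. There are two corrections. The search for a separating set continues until it succeeds, and the rules for propagating labels are replaced by Algorithm 2.

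**Algorithm 1** Corrected CMB

```
Input: data; target T
 1: S ← ∅;  K ← {T}
 2: while K contains a node outside S do
 3:    choose such a node X, add it to S, and call FindMB(X)
       {Step 1: Classify pairs}
 4:    for every pair {Y,Z} ⊆ PC_X do
 5:       test whether W = ∅ or W = {X} separates Y and Z
 6:       if neither does, call FindMB(Y); if Z ∉ PC_Y, search the
             subsets of MB_Y \ {Z} for a separating set W
 7:       if a separating set W was found, record {Y,Z} as a collider
             pair of X if X ∉ W, and as a non-collider pair of X otherwise
       {Step 2: Direct the forced edges}
 8:    for every ordered pair (Y,Z) joined by a known edge,
          direct it as Y → Z if Y ∈ Peel(Z)
       {Step 3: Follow the unresolved edges}
 9:    K ← T and all nodes reachable from T along known undirected edges
10: return ID_T, where ID_T(Y) is 1 if Y → T, 2 if T → Y,
       3 if the edge is undirected, and 0 if Y ∉ PC_T
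```

A node $U$ of a set $\mathbf R$ is *held in* $\mathbf R$ if

- $U$ belongs to a recorded collider pair of some node of $\mathbf R$, or
- some recorded non-collider pair of $U$ is contained in $\mathbf R$.

**Algorithm 2** Peel Subroutine

```
Input: a node X
 1: R ← V
 2: while some U ∈ R \ {X} is not held in R, delete U from R
 3: return R
```

**Step 1: Classify pairs.** Adjacent nodes cannot be separated, so they are never recorded as a pair. The first lemma handles all other pairs.

**Lemma 1.** *Separation within one MB. Let $Y,Z\in\mathbf{PC}_X$ be distinct and nonadjacent.*

*(a) Some subset of $\mathbf{MB}_Y\setminus\{Z\}$ separates $Y$ and $Z$.*

*(b) If $\mathbf W$ separates $Y$ and $Z$, then $Y\to X\leftarrow Z$ holds if and only if $X\notin\mathbf W$.*

*Proof.* (a) Let $\mathbf A$ consist of $Y$, $Z$ and their ancestors, and let $\mathbf W\subseteq\mathbf{MB}_Y$ be the Markov blanket of $Y$ in the subgraph induced by $\mathbf A$. By acyclicity, $Y$ and $Z$ have no common child in $\mathbf A$, so $Z\notin\mathbf W$.

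Suppose a path $Y,U,U',\dots$ ending at $Z$ is not blocked by $\mathbf W$. Its colliders lie in $\mathbf A$, because $\mathbf W\subseteq\mathbf A$. From any other inner node, following arrows along the path leads to a collider or an endpoint, so the whole path lies in $\mathbf A$. Hence $U\in\mathbf W$, and $U$ must be a collider. Then $U'$ is a parent of $U$, so $U'\in\mathbf W$. Thus $U'\ne Z$, and $U'$ is a non-collider that blocks the path, a contradiction.

(b) This follows because $\mathbf W$ blocks the path $Y,X,Z$. □

After a visit to $X$, its collider pairs are therefore exactly the V-structures at $X$. Its non-collider pairs are all the other nonadjacent pairs in $\mathbf{PC}_X$.

**Step 2: Direct the forced edges.** Call an order *admissible* if it produces the same V-structures as $G$ at every visited node. Every topological order of a DAG equivalent to $G$ is admissible. Call an edge *forced* if all admissible orders give it the same direction, which is then its direction in $G$.

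In terms of the recorded pairs, admissibility says that each visited node comes after both members of each of its collider pairs, and before some member of each of its non-collider pairs. Equivalently,

$$\text{an order is admissible if and only if no node is held in its own prefix.}\tag{1}$$

Note also that a node held in a set is held in every larger set.

**Lemma 2.** *Peeling. A node $Y\ne X$ precedes $X$ in every admissible order if and only if $Y\in\mathrm{Peel}(X)$.*

*Proof.* Let $\mathbf R=\mathrm{Peel}(X)$. In an admissible order, the prefix of the last node of $\mathbf R$ contains $\mathbf R$. By (1), that node is not held in $\mathbf R$, so it is $X$.

Conversely, fix a topological order of $G$. List $\mathbf R$ in that order, and then list the deleted nodes from the last deleted to the first. The prefix of a node of $\mathbf R$ can only have shrunk, and the prefix of a deleted node is the set from which it was deleted. By (1), the new order is admissible. It places every node outside $\mathbf R$ after $X$. □

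Line 8 thus directs exactly the known edges that are forced.

**Step 3: Follow the unresolved edges.** An admissible order may produce wrong V-structures at unvisited nodes. The next lemma repairs them by using the order inside $\mathbf K$ and keeping $G$ elsewhere.

**Lemma 3.** *Gluing. Let $\mathbf K$ be a set of visited nodes, and let $\prec$ be an admissible order that agrees with $G$ on every edge between $\mathbf K$ and $\mathcal V\setminus\mathbf K$. Then some DAG equivalent to $G$ agrees with $\prec$ on every edge with an endpoint in $\mathbf K$.*

*Proof.* Obtain $G'$ from $G$ by redirecting the edges inside $\mathbf K$ according to $\prec$. All edges at a node of $\mathbf K$ now follow $\prec$, and all edges at any other node follow $G$. Since $\prec$ is admissible, $G'$ and $G$ have the same V-structures at every node.

It remains to show that $G'$ is acyclic. If it is not, take a shortest directed cycle. It has no chord, since a chord in either direction would give a shorter one.

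If the cycle has at least four nodes, consider the one that comes last in a topological order of $G$. Its two cycle edges form a V-structure in $G$, and hence in $G'$. This is impossible on a directed cycle.

If the cycle has three nodes, then two of them are both in $\mathbf K$ or both outside it. Every edge of the triangle touches one of these two. So all three edges follow $\prec$, or all three follow $G$. This is again impossible. □

**Case Study.** Let $G$ have the edges $A\to B\leftarrow C$ and $A\to T\leftarrow B$. The visit to $T$ records nothing, because $A$ and $B$ are adjacent. A visit to $B$ records the collider pair $\{A,C\}$ and the non-collider pair $\{C,T\}$. The first pair holds $A$ and $C$, and the second holds $B$, so Peel$(T)$ deletes nothing. Both edges at $T$ are directed into $T$, and the algorithm stops.

**Theorem 1.** *Soundness and Completeness. Under the assumptions of Section 2, for every DAG $G$ and every target $T$, Algorithm 1 terminates and returns exactly the edges at $T$ in the CPDAG of $G$. That is, $ID_T(Y)$ is $1$ if $Y\to T$ is compelled, $2$ if $T\to Y$ is compelled, $3$ if the edge is reversible, and $0$ if there is no edge.*

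*Proof.* Each pass visits a new node, so the algorithm terminates. The first pass finds all edges at $T$. By Lemmas 1 and 2, it suffices to show that, at termination, an edge at $T$ is forced if and only if it is compelled.

A forced edge is compelled, with the same direction, because the topological orders of all equivalent DAGs are admissible.

For the converse, note that every node of $\mathbf K$ has been visited. Each edge between $\mathbf K$ and $\mathcal V\setminus\mathbf K$ is therefore known. It is also forced, since otherwise Line 9 would have put both endpoints in $\mathbf K$. Hence Lemma 3 applies to every admissible order. If an edge at $T$ is not forced, two admissible orders direct it in opposite ways. Since $T\in\mathbf K$, Lemma 3 turns them into two equivalent DAGs that direct it in opposite ways, so the edge is reversible. □

The two claims of [3] now take the following form.

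**Theorem 2.** *Agreement with Global Methods. Under the same assumptions:*

*(a) Algorithm 1 identifies the same direct causes and effects of $T$ as any method that returns the CPDAG, including P-C, GS and CS.*

*(b) It identifies all direct causes and effects of $T$ whenever the distribution determines them under these assumptions.*

*Proof.* Part (a) is Theorem 1. For (b), suppose some edge receives the label 3. By Theorem 1, two DAGs equivalent to $G$ direct it differently. The distribution is Markov and faithful to both, so it does not determine that edge. □

The three methods named in (a) return the CPDAG by Meek's theorem that closing the skeleton and V-structures under his first three rules yields the CPDAG [7]. This fact concerns only those methods and plays no part in the proof of Theorem 1.

The same proof allows some edges of $G$ to be given in advance with their directions, as in [16]. Require admissible orders to respect these edges, and let a node also be held in $\mathbf R$ when it has a given child in $\mathbf R$. Statement (1) and Lemma 2 are unchanged. The DAG $G'$ of Lemma 3 respects the given edges because both $G$ and $\prec$ do. Theorem 1 then holds for the class of equivalent DAGs that contain the given edges.

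### 3.1 Complexity

As in CMB, FindMB is called once for each visited node and at most once for each pair left open by Line 5. If Line 6 tries $\mathbf{MB}_Y\setminus\{X,Z\}$ and $\mathbf{MB}_Y\setminus\{Z\}$ first, the first four tests of a nonadjacent pair are those of CMB. Further tests are needed only when $Y$ and $Z$ are spouses that all four tests fail to separate. There are fewer than $2^{|\mathbf{MB}_Y|}$ of them.

Step 2 uses no tests. Let $n$ be the number of nodes that are visited or adjacent to a visited node, and let $m$ be the number of recorded pairs. Peel can ignore all other nodes. Each pair gives at most two reasons for holding a node, and each reason expires when one of at most two specified nodes is deleted. With a counter of remaining reasons at each node, one call takes time $O(n+m)$. The total cost of orientation is $O(|\mathbf S|\,n(n+m))$.

## 4 Counterexamples

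Two small networks show why the corrections are needed. Every DAG has a faithful distribution [8], so both meet the assumptions of Section 2. In both, $T$ has two nonadjacent parents, which is the first alternative in the identifiability condition of [3]. Algorithm and line numbers in this section refer to [3].

At a node $X$, the published CMB tests pairs of neighbors given a set $\mathbf W$ and given $\mathbf W\cup\{X\}$. A pair that is dependent in both tests is *inconclusive*. The set $\mathbf W$ is first $\emptyset$, and then $\mathbf{MB}_Y\setminus\{X,Z\}$ for an inconclusive pair $\{Y,Z\}$. Two nodes that are independent only in the first test are labeled parents (Algorithm 2, Line 7). Every other instruction that labels a parent or a child requires such a label to exist already.

**A wrong orientation.** Let $G_1$ have the edges

$$A\to T\leftarrow B,\qquad A\to C\leftarrow B,\qquad T\to C.$$

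Reversing $T\to C$ gives a DAG with the same skeleton and V-structures. One distribution is thus faithful to two networks that satisfy the identifiability condition, with $C$ an effect of $T$ in one and a cause in the other. No algorithm can satisfy Theorem 2 of [3] on both.

On $G_1$, CMB labels $A$ and $B$ as parents of $T$. The pairs $\{A,C\}$ and $\{B,C\}$ are adjacent and hence inconclusive. Lines 12–14 of Algorithm 1 label as a parent any node that forms inconclusive pairs with two parents. CMB therefore reports the effect $C$ as a cause, although the CPDAG leaves this edge undirected. This contradicts Theorem 3 of [3].

**A missed V-structure.** Let $G_2$ have the edges

$$A\leftarrow D\to B,\qquad A\to T\leftarrow B,\qquad A\to C\leftarrow B.$$

Both edges at $T$ are compelled. By our Lemma 1(b), Line 7 of Algorithm 2 can apply only to a V-structure, hence only to the pair $\{A,B\}$ at $T$ or at $C$. At $T$, the sets $\mathbf W$ tried are $\emptyset$ and $\{C,D\}$. The first leaves $A\leftarrow D\to B$ unblocked, and the second leaves $A\to C\leftarrow B$ unblocked. The situation at $C$ is symmetric.

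Line 7 therefore never applies, however the recursion is organized, and CMB identifies neither parent of $T$. This contradicts both theorems of [3]. The error lies in case C4 of their Lemma 2, which would declare $A$ and $B$ adjacent. The corrected algorithm finds the separating set $\{D\}$ and directs both edges on its first visit.

## 5 Conclusion

The published CMB algorithm is neither sound nor complete. After two corrections, it recovers the edges of the CPDAG at any target, as Gao and Ji intended. One Markov blanket suffices to classify a pair, peeling finds the directions forced by the classified pairs, and gluing shows that every remaining edge at the target is reversible. These results assume correct independence tests. We have not evaluated the corrected algorithm on finite samples.
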